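\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sn}{\mathcal{S}_\nu}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

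\title{Limits of exact price efficiency for heterogeneous agents under market impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field model of Lecl\`ere and Rosenbaum, agents with different
forecast horizons trade on a common signal and anticipate a fraction $\alpha$
of their collective impact. We ask how close the Gaussian--Volterra
equilibrium price can come to a martingale at a fixed $\alpha<1$, when the
signal is fractional with index $H<1/2$. We optimize over a class of bounded
nonincreasing impact kernels with transient fraction at most $\Theta<1$, which
contains all the convex ones. The answer is governed by the power mean
$\lambda_H$ of order $H-1/2$ of the horizons. Whenever $\lambda_H>0$, we
construct a positive definite kernel for which the price is exactly a
martingale up to time $c_0\lambda_H$. On any window longer than $C_0\lambda_H$,
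no kernel in the class reduces the oscillation of the price response by more
than a constant factor, compared with purely permanent impact. The constants
depend only on $H$ and $\Theta$. For Gamma horizons with shape
$1/2-H<\xi\leq1-H$, a range that passes the known test of Brownian H\"older
regularity, smooth impact kernels never give a semimartingale price. We find
the minimal initial decay of impact that this property requires within our
class, with the sharp constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an efficient market, a piece of news moves the price at once, and the price
shows no tendency to drift afterwards. When the news reaches the price through
the trades of agents with different horizons, there is no obvious reason for
this to happen. Each group of agents adjusts its position at its own pace, and
the impact of every trade decays over time. The two effects would have to
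offset each other at every lag. We study for how long they can do so.

We work in the model of Lecl\`ere and Rosenbaum \cite{LR}. The observed price
is $S=M+P+I$, where $M$ is a martingale and
\begin{equation*}
  P_t=\int_0^tK(t-s)\,\diff B_s,
  \qquad
  I_t=G(0)\Pi_t+\int_0^tG'(t-s)\Pi_s\,\diff s.
\end{equation*}
Here $P$ is a common signal driven by a Brownian motion $B$, and $I$ is the
impact of the aggregate position $\Pi$ through a propagator $G$. Forecast
horizons are distributed according to a probability measure $\nu$ on
$(0,\infty)$, and equilibrium requires
\begin{equation}\label{eq:model}
  \Pi_t=\int\E\bigl[P_{t+\lambda}-P_t+\alpha(I_{t+\lambda}-I_t)\mid\F_t\bigr]
  \,\nu(\diff\lambda).
\end{equation}
We take the prototypical rough signal of \cite{LR}, namely $K(t)=t^{H-1/2}$
with $0<H<1/2$. In a Gaussian--Volterra equilibrium,
$S_t=M_t+\int_0^t\cK(t-s)\,\diff B_s$, where $\cK(t)$ is the response of the
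price at lag $t$ to a unit shock.

Two forms of approximate efficiency are established in \cite{LR}, both under
the rough-signal cancellation condition $G(0)(1-\alpha)=1$. First, the price
converges to $M$ as $\alpha\uparrow1$, provided in particular that a uniform
tail estimate holds. Second, for Gamma horizons with shape $\xi>1/2-H$ and
under regularity assumptions, the price is H\"older continuous of every order
below $1/2$. These results leave open whether the price can be a martingale,
or even a semimartingale, at a given $\alpha<1$.

The idea of tuning the decay of impact so as to remove predictability comes
from the propagator literature \cite{BGPW}. For a Hawkes order flow, Jaisson
\cite{Jaisson} finds the kernel that makes the price a martingale, and
\cite{JR,MORS} develop the consequences. In these works the flow is given and
the kernel is fitted to it. In \eqref{eq:model} the flow depends on the whole
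kernel, including its values at future lags. Bonart \cite{Bonart} obtains white
returns by a different mechanism, in which arbitrageurs intervene repeatedly in
discrete time.

We let $G$ range over a class $\cG_\Theta$, with $0<\Theta<1$, of bounded
nonincreasing kernels whose decay rate $-G'/G(0)$ lies below a nonincreasing
function of integral at most $\Theta$. A bounded, nonincreasing and convex
kernel belongs to $\cG_\Theta$ exactly when at least a fraction $1-\Theta$ of
its impact is permanent. The relevant time scale is the \emph{effective
horizon}
\begin{equation*}
  \lambda_H:=\Bigl(\int\lambda^{H-1/2}\,\nu(\diff\lambda)\Bigr)^{-1/(1/2-H)}
  \in[0,\infty).
\end{equation*}
Our results are of three kinds. In each of them $\alpha\in[0,1)$ is arbitrary,
and $c_0,C_0$ are positive constants that depend only on $H$ and $\Theta$.
\begin{itemize}
  \item We first construct exact martingale prices. For every $\nu$ with
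  $\lambda_H>0$, there is a positive definite $G\in\cG_\Theta$ such that
  \begin{equation*}
    S_t=M_t+\ell B_t,\qquad0\leq t\leq c_0\lambda_H,
  \end{equation*}
  for some $\ell>0$. For exponential horizons with rate $\beta$, a linearly
  decaying kernel gives a martingale up to time $\Theta/\beta$, and no kernel
  in $\cG_\Theta$ does so for longer.

  \item We then prove a matching lower bound. If $T\geq C_0\lambda_H$, then for
  every $G\in\cG_\Theta$ the oscillation of $\cK$ on $(0,T]$ is at least $c_0$
  times its value for the constant kernel $G=1/(1-\alpha)$. The longest window
  on which the price can be a martingale is therefore comparable to
  $\lambda_H$, uniformly in $\nu$ and $\alpha$. In particular, it stays bounded
  as $\alpha\uparrow1$.

  \item Finally, we compare H\"older regularity with the semimartingale
  property in the agents' filtration. For Gamma horizons and the smooth kernels
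  of \cite{LR}, the threshold for the latter is $\xi=1-H$, not $\xi=1/2-H$. For
  $1/2-H<\xi\leq1-H$, a kernel in $\cG_\Theta$ can give a semimartingale only
  if
  \begin{equation*}
    \liminf_{t\downarrow0}\frac{1-G(t)/G(0)}{\nu((0,t])}
    \geq\frac{\cos(\pi H)}{|\cos(\pi(H+\xi))|}.
  \end{equation*}
  Our construction gives a semimartingale and attains this bound. For
  $\xi\leq1/2-H$, no kernel in $\cG_\Theta$ gives one.
\end{itemize}

Section~\ref{sec:setup} fixes the framework. Section~\ref{sec:exact} presents
the martingale examples, Section~\ref{sec:lower} the lower bound, and
Section~\ref{sec:semi} the semimartingale criteria. The longer proofs are
collected in the appendices.

\section{Price formation and decaying impact}\label{sec:setup}

\subsection{Impact kernels and equilibria}

The process $B$ is an $(\F_t)$-Brownian motion and $M$ is a continuous
square-integrable $(\F_t)$-martingale. The words martingale and semimartingale
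always refer to this filtration. Throughout, $\alpha\in[0,1)$ and
\begin{equation*}
  \eps:=1-\alpha,\qquad\sigma:=\tfrac12-H\in(0,\tfrac12),\qquad K(t)=t^{-\sigma}.
\end{equation*}
Functions on $(0,\infty)$ are extended by zero, $\ast$ denotes convolution, and
$\Sn f(t):=\int f(t+\lambda)\,\nu(\diff\lambda)$ for $t>0$. We write impact
kernels as
\begin{equation*}
  G(t)=G(0)\Bigl(1-\int_0^th(s)\,\diff s\Bigr),\qquad G(0)>0,\quad h\in L^1(\R_+),
\end{equation*}
and we set $\cI f:=G(0)(f-h\ast f)$.

\begin{definition}[Decaying and smooth kernels]
For $\Theta\in(0,1)$, the class $\cG_\Theta$ consists of the kernels such that
$0\leq h\leq\bar h$ for some nonincreasing $\bar h$ with
$\int_0^\infty\bar h\leq\Theta$. A kernel is \emph{decaying} if it belongs to
some $\cG_\Theta$. It is \emph{smooth} if $G\in\mathcal C^2([0,\infty))$ and
$G',G''\in L^1(\R_+)$.
\end{definition}

The level $G(0)$ is free in both classes. Smooth kernels need not be monotone,
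and they include all the kernels with $G(0)>0$ in \cite[Section~5]{LR}. A
decaying kernel may have infinite slope at the origin. It is a multiple of the
Hawkes propagator of \cite[Section~3.4]{LR} with excitation kernel $h$.

By \cite[Proposition~3.1]{LR}, the process
$\Pi_t=\int_0^t\phi(t-s)\,\diff B_s$ solves \eqref{eq:model} if and only if
\begin{equation}\label{eq:kernel}
  \phi=(\Sn-\Id)(K+\alpha\cI\phi).
\end{equation}
The proof is an application of stochastic Fubini and It\^o's isometry. It only
requires $G'\in L^1$, and that $K$ and $\phi$ be uniformly locally square
integrable. By an \emph{equilibrium} we mean a solution of \eqref{eq:kernel}
with $|\phi|\leq C(1+K)$ for some $C$. Every element of the space
$\mathcal Y_K^0$ used in \cite{LR} obeys such a bound. The price is then
\begin{equation*}
  S_t=M_t+X_t,\qquad X_t=\int_0^t\cK(t-s)\,\diff B_s,\qquad\cK:=K+\cI\phi.
\end{equation*}

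\begin{proposition}[Equilibrium for decaying kernels]\label{prop:exist}
For every decaying kernel there is exactly one equilibrium. It is also the only
uniformly locally integrable solution of \eqref{eq:kernel}.
\end{proposition}

This auxiliary fact follows from a classical Wiener--Hopf argument, given in
Appendix~\ref{app:exist}.

\subsection{Reduction of the kernel equation}

Put
\begin{equation*}
  b:=\frac{G(0)}{1+\alpha G(0)},\qquad c:=\alpha b<1,\qquad
  \cV:=\sum_{n\geq1}c^{n-1}\Sn^n,\qquad\cA:=(1-c)\cV,
\end{equation*}
and let $\Phi:=-G(0)\phi$ and $F:=h\ast\Phi$. Equation \eqref{eq:kernel} reads
$(\Id-c\Sn)\Phi=b(\Id-\Sn)(K+\alpha F)$, which is equivalent to
\begin{equation}\label{eq:Phi}
  \Phi=b(\Id-\cA)(K+\alpha F).
\end{equation}
Consequently,
\begin{equation}\label{eq:Kgeneral}
  \cK=K-\Phi+F=(1-b)K+(1-c)F+b\cA(K+\alpha F).
\end{equation}
The cancellation condition $G(0)(1-\alpha)=1$ means that $b=1$. In that case
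$c=\alpha$, and with $\cW:=\sum_{n\geq0}\alpha^n\Sn^n=\Id+\alpha\cV$ we obtain
\begin{gather}
  \cK=\cA K+\eps\cW F=\eps\cW(\Sn K+F),\label{eq:Kcancel}\\
  \cK-\alpha\Sn\cK=\eps(\Sn K+F).\label{eq:balance}
\end{gather}
We shall often use Chebyshev's integral inequality in the following form. For
nonnegative and nonincreasing $\bar h$,
\begin{equation}\label{eq:cheb}
  (\bar h\ast K)(t)\leq\frac1t\int_0^t\bar h\int_0^tK\leq2K(t)\int_0^t\bar h.
\end{equation}

\begin{lemma}[Behaviour at the origin]\label{lem:origin}
Consider an equilibrium for a decaying or smooth kernel. Then $F$, $\Phi$ and
$\cK$ have continuous versions on $(0,\infty)$, bounded by a multiple of $1+K$,
and
\begin{equation*}
  \cK=(1-b)K+o(K),\qquad\Phi\sim bK\qquad\text{as }t\downarrow0.
\end{equation*}
Hence $\cK$ is bounded near zero only under cancellation. For a decaying
kernel, $F\geq0$ near zero.
\end{lemma}

\begin{proof}
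Both $h$ and $\Phi$ are integrable near zero and locally bounded on
$(0,\infty)$, so $F$ is continuous. By \eqref{eq:cheb}, or by boundedness of
$h$ in the smooth case, $|F|\leq C(1+K)$ and $F=o(K)$ at zero. The operator
$\cA$ is an average of strictly positive shifts. By dominated convergence,
$\cA(K+\alpha F)$ is continuous and is $o(K)$ at zero. The claims follow from
\eqref{eq:Phi} and \eqref{eq:Kgeneral}.
\end{proof}

\subsection{Measuring inefficiency}

For $s<t$,
\begin{equation*}
  \E[S_t-S_s\mid\F_s]=\int_0^s\bigl(\cK(t-u)-\cK(s-u)\bigr)\,\diff B_u.
\end{equation*}
The price is therefore a martingale on $[0,T]$ if and only if
\begin{equation*}
  \Omega(T):=\sup_{0<s<t\leq T}|\cK(t)-\cK(s)|
\end{equation*}
vanishes. This quantity is the largest predictable move that follows a unit
shock within a time $T$. If $\cK$ is absolutely continuous with
$\cK'\in L^2(0,T)$, the drift of $S$ at time $T$ has variance
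$\int_0^T\cK'^2\geq\Omega(T)^2/T$.

Our benchmark is purely permanent impact, $G=1/\eps$, for which $\cK=\cA K$.
Its oscillation is
\begin{equation*}
  \Omega^0(T):=\cA K(0+)-\cA K(T)
  =\E\bigl[\Sigma^{-\sigma}-(\Sigma+T)^{-\sigma}\bigr]\in(0,\infty].
\end{equation*}
As in \cite[Lemma~C.1]{LR}, $\Sigma$ is a sum of independent horizons with law
$\nu$, and the number of terms equals $n\geq1$ with probability
$\eps\alpha^{n-1}$, independently of the horizons.

Two further facts will be used. The problem is scale invariant: replacing $G$,
$\phi$ and $\cK$ by $G(T\cdot)$, $T^\sigma\phi(T\cdot)$ and
$T^\sigma\cK(T\cdot)$, and dividing all horizons by $T$, preserves
\eqref{eq:kernel} and $\cG_\Theta$. Moreover, Abel's kernel
\begin{equation*}
  L(t):=\frac{t^{\sigma-1}}{\Gamma(\sigma)\Gamma(1-\sigma)}
\end{equation*}
satisfies $L\ast K=1$.

\section{Exact martingale prices}\label{sec:exact}

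\subsection{Exponential horizons}

We begin with a case that can be solved in closed form.

\begin{proposition}[Linear decay is optimal]\label{prop:exp}
Let $\nu$ be exponential with rate $\beta$, and let $\Theta\in(0,1)$.
\begin{enumerate}
  \item[(i)] If $G$ is decaying and $G(t)=(1-\beta t)/(1-\alpha)$ on $[0,T]$,
  then the equilibrium price is a martingale on $[0,T]$. The class $\cG_\Theta$
  contains such a kernel for $T=\Theta/\beta$.
  \item[(ii)] If $T>\Theta/\beta$, no $G\in\cG_\Theta$ makes the equilibrium
  price a martingale on $[0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:origin}, we may assume cancellation in both parts. Set
$u:=K+\alpha\cI\phi$, so that $\phi=\Sn u-u$ and
$\cK=u+\eps\cI\phi=\Sn u-h\ast\phi$. For the exponential law,
$(\Sn u)'=\beta(\Sn u-u)=\beta\phi$. Hence
\begin{equation}\label{eq:exp}
  \cK=\Sn u(0+)+(\beta-h)\ast\phi.
\end{equation}
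This is constant on $(0,T]$ when $h=\beta$ there. The choice
$h=\beta\one_{(0,\Theta/\beta)}$ completes the proof of (i).

Conversely, let $G\in\cG_\Theta$ and suppose that $\cK$ is constant on $(0,T]$.
All the identities below hold on this interval. By \eqref{eq:exp},
$(h-\beta)\ast\Phi$ equals a constant $f_0$, and $f_0=F(0+)\geq0$ by
Lemma~\ref{lem:origin}. Since $\Phi-F=K-\cK$, there is a constant $l$ such that
$\Phi-\beta\,(1\ast\Phi)=K-l$. Convolving with $h-\beta$ gives
\begin{equation*}
  \bigl((h-\beta)\ast(K-l)\bigr)(t)=f_0(1-\beta t).
\end{equation*}
The function
\begin{equation*}
  Y(t):=\sum_{n\geq1}l^{n-1}L^{\ast n}(t)
  =\frac{\sigma t^{\sigma-1}}{\Gamma(1-\sigma)}\,
  E_\sigma'\Bigl(\frac{l\,t^\sigma}{\Gamma(1-\sigma)}\Bigr)
\end{equation*}
satisfies $Y\ast(K-l)=1$. Here $E_\sigma$ is the Mittag-Leffler function. It is
nondecreasing on $\R$, because its Taylor coefficients are positive and
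$E_\sigma(-x)$ is completely monotone \cite{Pollard}. Thus $Y\geq0$, and for
$t\leq\min(T,1/\beta)$,
\begin{equation*}
  \int_0^th-\beta t=f_0\int_0^tY(t-s)(1-\beta s)\,\diff s\geq0.
\end{equation*}
It follows that $\min(\beta T,1)\leq\Theta<1$, which proves (ii).
\end{proof}

\begin{remark}[Other signals]
For $T<\Theta/\beta$, the kernel in (i) can be chosen smooth and convex, so the
example lies within the standing assumptions of \cite{LR}. Moreover,
\eqref{eq:exp} does not use the form of $K$. For any
$K\in L^2_{\mathrm{loc}}(\R_+)$ vanishing at infinity, Lemma~\ref{lem:WH}
provides a unique uniformly locally square integrable solution of
\eqref{eq:kernel}, and (i) holds for it with the same $G$.
\end{remark}

\subsection{Arbitrary horizons}

The computation above relies on the lack of memory of the exponential law. The
next result shows that exact efficiency does not.

\begin{theorem}[Martingale prices up to the effective horizon]\label{thm:construct}
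For $H\in(0,1/2)$ and $\Theta\in(0,1)$ there is $c_0>0$ with the following
property. For every $\alpha\in[0,1)$ and every $\nu$ with $\lambda_H>0$, there
exists $G\in\cG_\Theta$ with $G(0)(1-\alpha)=1$ such that:
\begin{enumerate}
  \item[(i)] the equilibrium price satisfies $S_t=M_t+\ell B_t$ for
  $0\leq t\leq c_0\lambda_H$, where $\ell>0$;
  \item[(ii)] $S$ is a semimartingale on $[0,\infty)$;
  \item[(iii)] the function $t\mapsto G(|t|)$ is positive definite.
\end{enumerate}
\end{theorem}

Property (iii) is the standard condition that excludes price manipulation by
round trips \cite{ASS,Gatheral}. Predictability is thus removed without making
the impact model manipulable. The kernel is absolutely continuous, but it need
not be smooth or convex.

The proof is given in Appendix~\ref{app:construct}. By \eqref{eq:Kcancel}, the
growth of $\eps\cW F$ must offset the decrease of $\cA K$. Since $F=h\ast\Phi$
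and $\Phi\sim K$, this is to first order an Abel equation for $h$, with the
positive solution $L\ast(-\cV K')$. We correct this solution for the response
of positions to $h$ and for the values of $F$ outside the window. The operator
$\cW$ has mass $1/\eps$, but a renewal estimate keeps the corrections small
uniformly in $\alpha$.

\section{Inefficiency beyond the effective horizon}\label{sec:lower}

One might expect a better kernel, or agents who anticipate more of their
impact, to extend the window indefinitely. Our main result rules out both, and
it also rules out approximate versions of Theorem~\ref{thm:construct}.

\begin{theorem}[Lower bound for the price response]\label{thm:lower}
For $H\in(0,1/2)$ and $\Theta\in(0,1)$ there are $c_0,C_0>0$ with the following
property. For every $\alpha\in[0,1)$, every $\nu$, every $G\in\cG_\Theta$ and
every $T>0$ with $T\geq C_0\lambda_H$, the equilibrium satisfies
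\begin{equation*}
  \Omega(T)\geq c_0\,\Omega^0(T).
\end{equation*}
When $\lambda_H=0$, both sides are infinite.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The constant kernel belongs to
$\cG_\Theta$, so the bound is optimal up to the value of $c_0$. We now take the
smaller of the two constants $c_0$ and combine the theorems.

\begin{corollary}[Best attainable efficiency]\label{cor:main}
For every $\alpha\in[0,1)$, every $\nu$ and every $T>0$,
\begin{equation*}
  \begin{aligned}
    \inf_{G\in\cG_\Theta}\Omega(T)&=0
    &&\text{if }T\leq c_0\lambda_H,\\
    c_0\,\Omega^0(T)\leq\inf_{G\in\cG_\Theta}\Omega(T)&\leq\Omega^0(T)
    &&\text{if }T\geq C_0\lambda_H.
  \end{aligned}
\end{equation*}
In particular, the supremum $T^*$ of the times $T\geq0$ for which some
$G\in\cG_\Theta$ makes the price a martingale on $[0,T]$ satisfies
$c_0\lambda_H\leq T^*\leq C_0\lambda_H$.
\end{corollary}

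Thus $\alpha$ and $\nu$ play different roles. Raising $\alpha$ toward one makes
the attainable inefficiency on a fixed window small when $\lambda_H>0$, but the
duration of exact efficiency is set, up to constants, by the horizons alone.
For the Gamma law with shape $\xi$ and rate $\beta$,
\begin{equation*}
  \lambda_H=\frac1\beta\Bigl(\frac{\Gamma(\xi)}{\Gamma(\xi-\sigma)}\Bigr)^{1/\sigma}
  \quad\text{if }\xi>\sigma,
  \qquad\lambda_H=0\quad\text{otherwise}.
\end{equation*}
The H\"older threshold $\xi=1/2-H$ of \cite{LR} is therefore also the point at
which the martingale window closes. As $\xi\downarrow\sigma$, its length is of
order $\beta^{-1}(\xi-\sigma)^{1/\sigma}$.

\begin{remark}[Speed of the boundary limit]
Suppose that $\nu$ has a finite mean $\bar\lambda$. Then
$\E[\Sigma]=\bar\lambda/\eps$. Letting $T\to\infty$ and using Jensen's
inequality gives
\begin{equation*}
  \sup_{t>0}|\cK(t)|\geq\frac{c_0}2\Bigl(\frac{1-\alpha}{\bar\lambda}\Bigr)^{1/2-H}.
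\end{equation*}
This limits the speed of uniform convergence in the regime $\alpha\uparrow1$ of
\cite[Section~4]{LR}, even if $G\in\cG_\Theta$ is chosen anew for each
$\alpha$.
\end{remark}

The constants are not optimized, and our bounds degenerate as
$\Theta\uparrow1$. Purely transient impact is not covered.

\section{Brownian regularity and the semimartingale property}\label{sec:semi}

A continuous price that is not a semimartingale admits a free lunch with
vanishing risk for a small frictionless trader \cite[Theorem~7.2]{DS}. It is
well known that Brownian H\"older regularity does not imply the semimartingale
property \cite{Cheridito}. We now locate the gap between the two in the present
model.

\subsection{Smooth impact kernels}

\begin{proposition}[Criterion for smooth kernels]\label{prop:smooth}
Consider any equilibrium for a smooth kernel. The price is a semimartingale if
and only if
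\begin{equation*}
  G(0)(1-\alpha)=1\qquad\text{and}\qquad\Sn K'\in L^2(0,1).
\end{equation*}
For Gamma horizons with shape $\xi$, the second condition is $\xi>1-H$.
\end{proposition}

For the fractional signal and $1/2-H<\xi\leq1-H$, the equilibria of
\cite[Proposition~5.4]{LR} therefore pass the H\"older test, but none of them
has a semimartingale price.

\subsection{Decaying impact kernels}

An infinite initial rate of decay repairs this defect on the whole of that
range, and no further.

\begin{theorem}[Minimal initial decay]\label{thm:decay}
Let $\alpha\in[0,1)$.
\begin{enumerate}
  \item[(i)] Some decaying kernel gives a semimartingale price if and only if
  $\lambda_H>0$. If $\lambda_H=0$, then $\E[X_t^2]/t\to\infty$ as
  $t\downarrow0$ for every decaying kernel.
  \item[(ii)] Let $\nu$ be Gamma with shape $1/2-H<\xi\leq1-H$. If a decaying
  kernel gives a semimartingale price, then
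  \begin{equation*}
    \lim_{t\downarrow0}\frac{1-G(t)/G(0)}{\nu((0,t])}
    \in\Bigl\{\frac{\cos(\pi H)}{|\cos(\pi(H+\xi))|},\ +\infty\Bigr\}.
  \end{equation*}
  The kernel constructed for Theorem~\ref{thm:construct} gives the finite
  value.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:semi}. In (ii), the numerator is
the fraction of impact that has disappeared after a time $t$, and the
denominator is the fraction of agents with horizon at most $t$. In the Hawkes
interpretation of \cite[Section~3.4]{LR}, cancellation identifies the total
mass of the excitation kernel $h$ with $\alpha$. Theorem~\ref{thm:decay} adds a
condition on its shape. The excitation at short lags must be at least a fixed
multiple of the mass of short horizons, and this multiple depends on neither
$\alpha$ nor $\beta$.

\appendix

\section{Existence and uniform estimates}\label{app:exist}

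\subsection{A uniformly bounded inverse}

Let $\cU$ be the space of functions on $(0,\infty)$ with
$\norm{f}_\cU:=\sup_x\int_x^{x+1}|f|<\infty$. Write
$\one_+:=\one_{(0,\infty)}$ and $\cT f:=c(\Id-\cA)(h\ast f)$. Equation
\eqref{eq:Phi} becomes
\begin{equation}\label{eq:T}
  (\Id-\cT)\Phi=b(\Id-\cA)K.
\end{equation}
We invert it by the factorization method of \cite{Krein}, keeping track of the
constants.

\begin{lemma}\label{lem:WH}
Suppose that $\norm{h}_1\leq\Theta<1$. There are signed measures $\mu_+$ on
$[0,\infty)$ and $\mu_-$ on $(-\infty,0]$, with total variations bounded in
terms of $\Theta$ alone, such that $\Id-\cT$ is invertible on $\cU$ and
\begin{equation*}
  (\Id-\cT)^{-1}f=\mu_+\ast\bigl(\one_+(\mu_-\ast f)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
We work in the convolution algebra of finite complex measures on $\R$, with
unit $1$. Let $s$ be the reflection of $\nu$ and put $n:=c(1-s)(1-cs)^{-1}$.
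Then $\cT f=\one_+(n\ast h\ast f)$. For $|z|<1$, set $w:=1-z$ and
$D:=1-c+cw-cws$. Projecting on the direction of $w$ gives
\begin{equation*}
  |1-c+cw|-c|w|\geq(1-c)\operatorname{Re}w/|w|>0.
\end{equation*}
Hence $D$ is invertible and $(1-c)\norm{D^{-1}}\leq2/(1-|z|)$. Since
$1-zn=D(1-cs)^{-1}$ and $w(1-cs)=D-(1-c)z$, we get
\begin{equation*}
  (1-zn)^{-1}=w^{-1}\bigl(1-(1-c)zD^{-1}\bigr),
  \qquad\norm{(1-zn)^{-1}}\leq3(1-|z|)^{-2}.
\end{equation*}
Cauchy's estimate on the circle of radius $\rho=(1+\Theta)/2$ yields
$\norm{n^k}\leq3(1-\rho)^{-2}\rho^{-k}$. The series
$\Psi:=\sum_{k\geq1}(n\ast h)^k/k$ thus converges, its norm is bounded in terms
of $\Theta$, and $1-n\ast h=e^{-\Psi}$.

Let $\Psi_+$ and $\Psi_-$ be the restrictions of $\Psi$ to $(0,\infty)$ and
$(-\infty,0]$. The operator $\Id-\cT$ is $f\mapsto e^{-\Psi_+}\ast f$ followed
by $f\mapsto\one_+(e^{-\Psi_-}\ast f)$. A measure $\mu$ on $(-\infty,0]$
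satisfies $\one_+(\mu\ast g)=\one_+(\mu\ast(\one_+g))$. Each of the two factors
is therefore inverted by changing the sign of the exponent, and we may take
$\mu_\pm:=e^{\Psi_\pm}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
By Lemma~\ref{lem:WH}, equation \eqref{eq:T} has a unique solution
$\Phi\in\cU$. It remains to prove the pointwise bound. Choose $\delta>0$ with
$\int_0^\delta\bar h\leq1/8$, and split $\cT=\cT_1+\cT_2$ according to
$h=h\one_{(0,\delta)}+h\one_{[\delta,\infty)}$. The function $\cT_2\Phi$ is
bounded, because $\sum_{j\geq0}\bar h(\delta+j)<\infty$. The operator $\cT_1$
has norm at most $1/2$ on $\cU$ and, by \eqref{eq:cheb}, also for the norm
$\sup|f|/(1+K)$. Hence $\Phi=\sum_{k\geq0}\cT_1^k(b(\Id-\cA)K+\cT_2\Phi)$ is
bounded by a multiple of $1+K$.
\end{proof}

\subsection{A renewal estimate}

Let $W:=\sum_{n\geq0}\alpha^n\nu^{\ast n}$, so that
$\cW f(t)=\int f(t+x)\,W(\diff x)$. Put $v:=W([0,1])$ and
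$m:=\int\min(\lambda,1)\,\nu(\diff\lambda)$. Then
\begin{equation}\label{eq:renewal}
  \sup_xW([x,x+1])=v,\qquad\eps v\leq1,\qquad mv\leq2.
\end{equation}
For the first statement, restart the random walk with steps
$\Lambda_i\sim\nu$ at its first visit to $[x,x+1]$. The second holds because
$W$ has mass $1/\eps$. For the third, let $N$ be the first index at which the
walk exceeds $1$. Then $v\leq\E[N]$, and Wald's identity gives
$m\E[N]=\E\sum_{i\leq N}\min(\Lambda_i,1)\leq2$.

\section{Proofs of Section~\ref{sec:exact}}\label{app:construct}

In this appendix, $C$ denotes constants that depend only on $H$.

\subsection{An algebra of kernels}

Consider functions of the form $f(t)=\mu_f((t,\infty))$, where $\mu_f$ is a
signed Radon measure on $(0,\infty)$. Set
\begin{equation*}
  f^\sharp(t):=|\mu_f|((t,\infty)),\qquad
  [f](t):=\int_0^tf^\sharp=\int\min(x,t)\,|\mu_f|(\diff x).
\end{equation*}
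Let $\cE$ be the Banach space of such functions with
\begin{equation*}
  \norm{f}:=[f](\infty)+\sup_{t>0}t^{1+\sigma}f^\sharp(t)<\infty.
\end{equation*}
The function $f^\sharp$ is a nonincreasing majorant of $|f|$. It equals $|f|$
when $f$ is monotone.

\begin{lemma}\label{lem:algebra}
Let $f,g\in\cE$ and $\chi=\one_{(0,\eta)}$ with $\eta>0$. Then
$(\chi f)^\sharp\leq\chi f^\sharp$ and
$(\Sn f)^\sharp\leq\Sn(f^\sharp)\leq f^\sharp$. Moreover,
\begin{equation*}
  [f\ast g]\leq4[g](\infty)\,[f],\qquad
  [\chi(f\ast g)]\leq4[g](\eta)\,[f],\qquad
  \norm{f\ast g}\leq C\norm{f}\norm{g}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $f=\int\one_{(0,x)}\,\mu_f(\diff x)$, and $f\mapsto f^\sharp$ is
subadditive. It therefore suffices to estimate indicators, for which the first
two claims are clear. The function $\one_{(0,x)}\ast\one_{(0,y)}$ has total
variation $2\min(x,y)$ and vanishes beyond $2\max(x,y)$. Thus
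\begin{equation*}
  (\one_{(0,x)}\ast\one_{(0,y)})^\sharp(t)\leq2\min(x,y)\one_{\{t<2\max(x,y)\}}.
\end{equation*}
The integral of the right-hand side over $(0,t)$ is at most $4y\min(x,t)$,
which gives the bound on $[f\ast g]$. The next bound follows from
$\chi(f\ast g)=\chi(f\ast(\chi g))$. The right-hand side is also at most
$2y\one_{\{x>t/2\}}+2x\one_{\{y>t/2\}}$, so that
\begin{equation*}
  (f\ast g)^\sharp(t)\leq2[g](\infty)f^\sharp(t/2)+2[f](\infty)g^\sharp(t/2).
\end{equation*}
This gives the last bound.
\end{proof}

\subsection{Construction of the impact kernel}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Take $G(0)=1/\eps$, so that $b=1$ and $c=\alpha$. Let $\eta\leq1/2$ be a small
number, to be chosen in terms of $H$ and $\Theta$. By scaling, we may assume
that $\int\lambda^{-\sigma}\nu(\diff\lambda)=\eta$. We shall make $\cK$
constant on $(0,\eta]$, which gives $c_0=\eta^{1+1/\sigma}$. Put
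$\chi:=\one_{(0,\eta)}$.

\emph{Step 1: the leading term.}
Define
\begin{equation*}
  q:=-\cV K',\qquad p_0(t):=e^{-t}q(t),\qquad Q(t):=\int_0^tp_0,\qquad
  \widetilde L(t):=e^{-t}L(t).
\end{equation*}
The functions $q$ and $p_0$ are completely monotone. Since
$\nu((0,1))\leq\eta$, we have $m\geq1/2$, and $v\leq4$ by \eqref{eq:renewal}.
The function $g(x):=K(x)-K(x+1)$ is decreasing and
$\sum_{j\geq0}g(\lambda+j)=K(\lambda)$. As $\cV=\cW\Sn$, it follows that
\begin{equation*}
  \int_0^1q=\iint g(\lambda+x)\,W(\diff x)\,\nu(\diff\lambda)\leq v\eta\leq4\eta.
\end{equation*}
By monotonicity, $q(t)\leq4\eta/\min(t,1)$. Hence
$Q(\infty)\leq\norm{p_0}\leq C\eta$, uniformly in $\alpha$ and $\nu$. For
$r\in\cE$, put
\begin{equation*}
  |r|_Q:=\sup_{t>0}\,[r](t)/Q(t).
\end{equation*}
Then $|p_0|_Q=1$. If $r=\chi r$, then
$\norm{r}\leq2[r](\infty)\leq C\eta|r|_Q$.

\emph{Step 2: positions as a function of $F'$.}
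For $f\in\cE$, set
\begin{equation*}
  F_f(t):=-\int_t^\infty f,\qquad\Phi_f:=(\Id-\cA)(K+\alpha F_f).
\end{equation*}
Note that $|F_f|\leq\norm{f}K/\sigma$. We can write $\Phi_f=K+D_f$, where
\begin{equation*}
  D_f(t)=-\int_t^\infty d_f,\qquad d_f:=\eps q+\alpha(\Id-\cA)f.
\end{equation*}
Since $\eps q\leq|K'|$ and $\int_0^\infty\eps q=\cA K(0+)\leq\eta$, we have
\begin{equation*}
  \norm{d_f}\leq1+2\norm{f},\qquad|D_f(0)|\leq[d_f](\infty)\leq\eta+2\norm{f}.
\end{equation*}
A change of variables gives $(\widetilde L\ast K)(t)=\E[e^{-t\zeta}]$, where
$\zeta$ has the Beta$(\sigma,1-\sigma)$ law. The derivative
$\kappa(t):=-\E[\zeta e^{-t\zeta}]$ is monotone, is bounded by $1$ in absolute
value, and is $O(t^{-1-\sigma})$ at infinity. Thus $\kappa\in\cE$, and also
$\widetilde L\in\cE$. We obtain
\begin{equation}\label{eq:kf}
  \widetilde L\ast\Phi_f=1+1\ast k_f,\qquad
  k_f:=\kappa+D_f(0)\widetilde L+\widetilde L\ast d_f.
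\end{equation}
The map $f\mapsto k_f$ is affine. For $\norm{f}\leq\sqrt\eta$ and
$f_1,f_2\in\cE$, Lemma~\ref{lem:algebra} gives
\begin{equation}\label{eq:kbounds}
  \norm{k_f}\leq C,\qquad[k_f](\eta)\leq C\sqrt\eta,\qquad
  \norm{k_{f_1}-k_{f_2}}\leq C\norm{f_1-f_2}.
\end{equation}

\emph{Step 3: the fixed point.}
We look for $h=\widetilde L\ast p$, with $p=p_0+r$ and $r=\chi r$. Consider the
map $(r,f)\mapsto(\tilde r,\tilde f)$ given by
\begin{equation}\label{eq:map}
  \tilde r:=\chi\,(q-p_0-\alpha\cV f-p\ast k_f),\qquad
  \tilde f:=p+p\ast k_f.
\end{equation}
Its domain is the closed unit ball of the Banach space of pairs with
$r=\chi r$, under the norm $|r|_Q+\eta^{-1/2}\norm{f}$. On this ball,
$|p|_Q\leq2$ and $\norm{p}\leq C\eta$.

We have $\chi q\leq e\,p_0$. The function
$\chi(q-p_0)=(1-e^{-\eta})\chi q-(e^{-t}-e^{-\eta})\chi q$ is a difference of
two nonnegative nonincreasing functions bounded by $\eta\chi q$. Hence
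$|\chi(q-p_0)|_Q\leq C\eta$. Next, $f^\sharp\leq\norm{f}|K'|/\sigma$ implies
$(\cV f)^\sharp\leq\norm{f}q/\sigma$, and so $|\chi\cV f|_Q\leq C\norm{f}$.
Together with Lemma~\ref{lem:algebra} and \eqref{eq:kbounds}, these bounds give
\begin{equation}\label{eq:small}
  |\tilde r|_Q\leq C\sqrt\eta,\qquad\norm{\tilde f}\leq C\eta.
\end{equation}
If $\Delta$ denotes differences between two points of the ball, the same
estimates give
\begin{equation*}
  |\Delta\tilde r|_Q\leq C\sqrt\eta\,|\Delta r|_Q+C\norm{\Delta f},\qquad
  \norm{\Delta\tilde f}\leq C\eta\,(|\Delta r|_Q+\norm{\Delta f}).
\end{equation*}
For small $\eta$, the map therefore preserves the ball and has Lipschitz
constant $C\sqrt\eta<1$. Let $(r,f)$ be its fixed point, which obeys the bounds
\eqref{eq:small}, and set $h:=\widetilde L\ast p$.

\emph{Step 4: the kernel belongs to $\cG_\Theta$.}
Since $L$ is decreasing,
$\widetilde L\ast p_0=e^{-t}(L\ast q)\geq\widetilde L\,Q$. For the same reason,
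for $0<x\leq1$,
\begin{equation*}
  (\widetilde L\ast\one_{(0,x)})(t)\leq e^{1-t}\int_{(t-x)^+}^tL
  \leq e^{1-t}\frac{\min(x,t)}t\int_0^tL
  =\frac e\sigma\widetilde L(t)\min(x,t).
\end{equation*}
Integrating against $|\mu_r|$ yields
$|\widetilde L\ast r|\leq(e/\sigma)|r|_Q\,\widetilde L\,Q$. Thus $h>0$ for
small $\eta$. Moreover, $h\leq h^\sharp$ and
$\int h^\sharp\leq C\norm{p}\leq C\eta$, which is at most $\Theta$ for small
$\eta$.

\emph{Step 5: the equilibrium price.}
By \eqref{eq:kf} and \eqref{eq:map},
\begin{equation*}
  h\ast\Phi_f=p\ast(1+1\ast k_f)=1\ast f.
\end{equation*}
The left-hand side tends to zero at infinity, by \eqref{eq:cheb} and the bound
$|\Phi_f|\leq CK$. Hence $\int_0^\infty f=0$, and $h\ast\Phi_f=F_f$. This shows
that $\Phi_f$ solves \eqref{eq:Phi}. It is therefore the equilibrium, and
$F(0+)=0$. Differentiating \eqref{eq:Kcancel} gives
\begin{equation*}
  \cK'=\eps(f+\alpha\cV f-q).
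\end{equation*}
On $(0,\eta)$, the two equations in \eqref{eq:map} give $f=q-\alpha\cV f$, so
$\cK$ equals a constant $\ell$. By \eqref{eq:Kgeneral},
$\ell=\cA(K+\alpha F)(0+)$, which is positive because $|F|\leq K/2$ for small
$\eta$. This proves (i). Since $|\cK'|\leq C|K'|$ and $\cK'$ vanishes near zero,
$\cK'$ is bounded. Stochastic Fubini gives
$X_t=\ell B_t+\int_0^t\int_0^s\cK'(s-u)\,\diff B_u\,\diff s$, which proves (ii).

\emph{Step 6: positive definiteness.}
Write $\hat g(\omega):=\int_0^\infty e^{i\omega t}g(t)\,\diff t$ for
$\omega>0$. The function $h$ has a finite first moment. Hence $G-G(\infty)$ is
integrable, with cosine transform $G(0)\operatorname{Im}\hat h(\omega)/\omega$.
As $G(\infty)>0$, it suffices to prove that $\operatorname{Im}\hat h\geq0$.

The transform of $\widetilde L$ is a positive multiple of
$(1-i\omega)^{-\sigma}$, whose argument is
$\theta:=\sigma\arctan\omega\in(0,\pi/4)$. We must therefore show that
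$\operatorname{Im}(e^{i\theta}\hat p)\geq0$. By Bernstein's theorem,
$p_0(t)=\int e^{-xt}\gamma(\diff x)$ with $\gamma\geq0$. Thus
\begin{align*}
  \operatorname{Im}(e^{i\theta}\hat p_0)
  &=\int\frac{x\sin\theta+\omega\cos\theta}{x^2+\omega^2}\,\gamma(\diff x)
  \geq\sin\theta\int\frac{\gamma(\diff x)}{x+\omega}\\
  &=\sin\theta\int_0^\infty e^{-\omega t}p_0(t)\,\diff t
  \geq C^{-1}\min(1,\omega)\,Q(1/\omega).
\end{align*}
For $\omega\geq1$, concavity of $Q$ gives
$|\hat r(\omega)|\leq[r](2/\omega)\leq2|r|_Q\,Q(1/\omega)$. For $\omega\leq1$,
\begin{equation*}
  |\operatorname{Im}(e^{i\theta}\hat r)|
  =\Bigl|\int_0^\eta\sin(\theta+\omega t)\,r(t)\,\diff t\Bigr|
  \leq2\omega[r](1)\leq2\omega|r|_Q\,Q(1/\omega).
\end{equation*}
Since $|r|_Q\leq C\sqrt\eta$, the contribution of $p_0$ dominates at every
frequency when $\eta$ is small. This proves (iii).
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

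In this appendix, $C,C_1,C_2$ depend only on $H$ and $\Theta$. The main task is
to control the influence of distant lags on the window without losing the
factor $1/\eps$ carried by $\cW$. For a Borel function $f$ on $\R$, set
\begin{equation*}
  \norm{f}_\cX:=\sup|f|+\int_\R\operatorname*{osc}_{(y,y+1)}f\,\diff y.
\end{equation*}
Convolution with a finite measure multiplies this norm by at most the total
variation of the measure. Restriction to a half-line multiplies it by at most
$3$. Moreover,
\begin{equation}\label{eq:Wosc}
  |\cW f(t)-\cW f(s)|\leq2v\norm{f}_\cX,\qquad0<s\leq t\leq s+\tfrac12.
\end{equation}
Indeed, $|f(t+x)-f(s+x)|$ is at most the oscillation of $f$ on $(y,y+1)$ for
every $y\in(s+x-\frac12,s+x)$. Averaging over such $y$, integrating against
$W(\diff x)$ and using \eqref{eq:renewal} gives \eqref{eq:Wosc}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, take $T=1$. We may assume that $\Omega:=\Omega(1)$ is finite, and
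then cancellation holds by Lemma~\ref{lem:origin}. Put $Z:=1+\Omega$.

\emph{Step 1: inside the window.}
By \eqref{eq:T} and Lemma~\ref{lem:WH}, $\norm{\Phi}_\cU\leq C$. Hence
$\int_0^1|\cK|\leq C$, and $|\cK|\leq CZ$ on $(0,1]$. The identity
$\Phi-F=K-\cK$ gives
\begin{equation*}
  F=R\ast(K-\cK),\qquad R:=\sum_{k\geq1}h^{\ast k}\geq0,\qquad\norm{R}_1\leq C.
\end{equation*}
We have $th(t)\leq t\bar h(t)\leq\Theta$ and
$t\,h^{\ast k}=k\,(th)\ast h^{\ast(k-1)}$. Therefore
$tR(t)\leq\sum_kk\Theta^k$. Splitting the convolution at $t/2$ shows that
$R\ast K\leq CK$. Since $R\ast K\geq0$, we conclude that
\begin{equation}\label{eq:near}
  -CZ\leq F\leq CZK,\qquad|\Phi|\leq CZK\qquad\text{on }(0,1].
\end{equation}

\emph{Step 2: outside the window.}
Let $F_0:=h\ast(\Phi\one_{(0,1]})$ and $\Phi_1:=\Phi\one_{(1,\infty)}$. By
\eqref{eq:near} and \eqref{eq:cheb}, $|F_0|\leq CZ$ on $(1,2]$. For $t>2$, we
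have $|F_0(t)|\leq CZ\bar h(t-1)$. Since $K$ is monotone, it follows that
both $K\one_{(1,\infty)}$ and $F_0\one_{(1,\infty)}$ have $\cX$-norm at most
$CZ$. On $(1,\infty)$, equation \eqref{eq:Phi} reads
\begin{equation*}
  \Phi_1-\alpha(\Id-\cA)(h\ast\Phi_1)
  =(\Id-\cA)\bigl((K+\alpha F_0)\one_{(1,\infty)}\bigr).
\end{equation*}
After translation by $1$, the operator on the left is $\Id-\cT$. The formula in
Lemma~\ref{lem:WH} shows that a version of $\Phi_1$ has $\cX$-norm at most
$CZ$. As $F=F_0+h\ast\Phi_1$, we obtain
\begin{equation}\label{eq:far}
  \norm{F\one_{(1,\infty)}}_\cX\leq CZ.
\end{equation}
With \eqref{eq:near} and the monotonicity of $\Sn K\leq K$, this gives
$\norm{(\Sn K+F)\one_{[1/2,\infty)}}_\cX\leq CZ$. By \eqref{eq:Kcancel} and
\eqref{eq:Wosc},
\begin{equation}\label{eq:Kfar}
  |\cK(x)-\cK(x+\tfrac14)|\leq C\eps vZ,\qquad x\geq\tfrac12.
\end{equation}

\emph{Step 3: comparison with permanent impact.}
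Let $0<t<1/2$. We apply \eqref{eq:near} to $F\one_{(0,1]}$, and \eqref{eq:Wosc}
and \eqref{eq:far} to $F\one_{(1,\infty)}$. This gives
$\cW F(1/2)-\cW F(t)\leq CvZ$. Near the origin, only the lower bound on $F$ is
needed here. By \eqref{eq:Kcancel},
\begin{equation*}
  \cA K(t)-\cA K(\tfrac12)\leq\Omega+C\eps vZ.
\end{equation*}
Let $t\downarrow0$. Convexity of $\cA K$ gives $\Omega^0(1)\leq2\Omega^0(1/2)$.
Since $\eps v\leq1$, we get
\begin{equation}\label{eq:first}
  \Omega^0(1)\leq C_1(\Omega+\eps v).
\end{equation}
In particular, $\Omega$ cannot be finite when $\lambda_H=0$. It remains to
remove the term $\eps v$.

\emph{Step 4: a second use of the equilibrium equation.}
Write \eqref{eq:balance} as
\begin{equation}\label{eq:J}
  \eps(\Sn K+F)=\eps\cK+\alpha(J_1+J_2),
\end{equation}
where $J_1(t)$ and $J_2(t)$ are the $\nu$-integrals of $\cK(t)-\cK(t+\lambda)$
over $\lambda\leq1/2$ and $\lambda>1/2$. Let $0<\rho\leq1/4$. For
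$x\in\{0,1/4\}$ and $\lambda\leq1/2$,
\begin{equation*}
  \Bigl|\int_x^{x+\rho}\bigl(\cK(t)-\cK(t+\lambda)\bigr)\diff t\Bigr|
  =\Bigl|\int_x^{x+\lambda}\bigl(\cK(t)-\cK(t+\rho)\bigr)\diff t\Bigr|
  \leq\lambda\Omega.
\end{equation*}
The average of $J_1$ over $(x,x+\rho)$ is thus at most
$m\Omega/\rho\leq2\Omega/(\rho v)$ in absolute value. Next,
$\nu((1/2,\infty))\leq2m\leq4/v$, so \eqref{eq:Kfar} gives
\begin{equation*}
  |J_2(t)-J_2(t+\tfrac14)|\leq\frac4v(\Omega+C\eps vZ),\qquad0<t\leq\tfrac14.
\end{equation*}
Average \eqref{eq:J} over $(0,\rho)$, and subtract its average over
$(\frac14,\frac14+\rho)$. By \eqref{eq:near}, the resulting left-hand side is at
least $\eps(\Sn K(\rho)-CZ)$. Using $\eps Z\leq\eps+\Omega/v$, we find
\begin{equation}\label{eq:second}
  \eps\,\Sn K(\rho)\leq C_2\Bigl(\eps+\frac\Omega{\rho v}\Bigr),
\end{equation}
where $C_2$ does not depend on $\rho$.

\emph{Step 5: conclusion.}
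Fix $\rho\leq1/4$ such that $(2\rho)^{-\sigma}\geq2(C_2+1)$.

If $v\geq4/\rho$, then $\nu((\rho,\infty))\leq m/\rho\leq1/2$. Hence
$\Sn K(\rho)\geq(2\rho)^{-\sigma}/2\geq C_2+1$. By \eqref{eq:second},
$\eps v\leq C_2\Omega/\rho$, and \eqref{eq:first} gives
$\Omega^0(1)\leq C\Omega$.

If $v<4/\rho$, we use the assumption $\lambda_H\leq1/C_0$. Keeping only the
first term of the series defining $\cA$, we have
\begin{equation*}
  \Omega^0(1)\geq\eps\bigl(\Sn K(0+)-\Sn K(1)\bigr)\geq\eps(C_0^\sigma-1).
\end{equation*}
Choose $C_0$ such that $C_0^\sigma-1\geq8C_1/\rho$. Then
$C_1\eps v\leq\Omega^0(1)/2$, and \eqref{eq:first} gives
$\Omega^0(1)\leq2C_1\Omega$.
\end{proof}

\section{Proofs of Section~\ref{sec:semi}}\label{app:semi}

We use Knight's criterion \cite{Knight}, in the version for processes started
at zero \cite{BP}. For $k\in L^2_{\mathrm{loc}}(\R_+)$, the process
$\int_0^tk(t-s)\,\diff B_s$ is a semimartingale in the filtration of $B$ if and
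only if $k$ has a version that is locally absolutely continuous on $[0,\infty)$
with $k'\in L^2_{\mathrm{loc}}([0,\infty))$. The criterion also holds in
$(\F_t)$. Sufficiency follows from stochastic Fubini. Necessity holds because a
semimartingale remains one in any smaller filtration to which it is adapted.

For the Gamma law with shape $\xi<1+\sigma$ and rate $\beta$, put
$d:=\xi-\sigma$. The substitution $\lambda=tx$ and monotone convergence give
\begin{equation}\label{eq:gamma}
  -\Sn K'(t)=\frac{\sigma\beta^\xi t^{d-1}}{\Gamma(\xi)}
  \int_0^\infty\frac{x^{\xi-1}e^{-\beta tx}}{(1+x)^{1+\sigma}}\,\diff x
  \sim\frac{\beta^\xi\Gamma(1-d)}{\Gamma(\sigma)}\,t^{d-1}
\end{equation}
as $t\downarrow0$; compare \cite[Proposition~B.1]{LR}. For $\xi\geq1+\sigma$,
one has $\Sn K'(t)=O(\log(1/t))$.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
By Knight's criterion and Lemma~\ref{lem:origin}, cancellation is necessary.
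Assume that it holds. Since $h'\in L^1$, the function $F$ is locally absolutely
continuous on $[0,\infty)$, and $F'=h(0)\Phi+h'\ast\Phi$ is uniformly locally
square integrable. By Minkowski's inequality, $\cW F$ has the same two
properties. In view of \eqref{eq:Kcancel}, the price is a semimartingale if and
only if $\cA K'\in L^2(0,1)$. As $K'$ is negative and increasing,
\begin{equation*}
  \eps|\Sn K'|\leq|\cA K'|\leq|\Sn K'|.
\end{equation*}
This proves the criterion. For the Gamma law, the estimates above show that it
holds exactly when $\xi-\sigma>1/2$, that is, when $\xi>1-H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
(i) If $\lambda_H>0$, we apply Theorem~\ref{thm:construct}. Suppose that
$\lambda_H=0$, so that $\Sn K(0+)=\infty$. Without cancellation,
$|\cK(t)|\to\infty$ as $t\downarrow0$, by Lemma~\ref{lem:origin}. With
cancellation, the same lemma shows that $F$ is bounded below on $(0,\infty)$.
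Then \eqref{eq:Kcancel} gives $\cK\geq\eps\Sn K-C$, and again
$|\cK(t)|\to\infty$. In both cases
$\E[X_t^2]/t=t^{-1}\int_0^t\cK^2\to\infty$, and Knight's criterion fails.

(ii) Here $0<d\leq1/2$. If the price is a semimartingale, then cancellation
holds, $\cK$ is bounded, and $\cK(t)=\cK(0+)+o(\sqrt t)$ by the Cauchy--Schwarz
inequality. We claim that $\Sn\cK(t)=\Sn\cK(0+)+o(\sqrt t)$ as well. Let $\psi$
be a smooth compactly supported function equal to $1$ on $[0,1]$. Then
$\Sn(\psi\cK)$ has a square integrable derivative. The function
$\Sn((1-\psi)\cK)$ is Lipschitz on $[0,1/2]$, because the Gamma density has an
integrable derivative on $[1/2,\infty)$. This proves the claim.

Equations \eqref{eq:balance} and \eqref{eq:gamma} now give
\begin{align*}
  F(t)&=F(0+)+\Sn K(0+)-\Sn K(t)+o(\sqrt t)\\
  &=F(0+)+\frac{\beta^\xi\Gamma(1-d)}{d\,\Gamma(\sigma)}\,t^d+o(t^d),
\end{align*}
where $F(0+)\geq0$ by Lemma~\ref{lem:origin}. Since $h\geq0$ and $\Phi\sim K$,
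we have $h\ast K\sim F$. Therefore
\begin{equation*}
  1-\frac{G(t)}{G(0)}=\int_0^th=(L\ast K\ast h)(t)\sim(L\ast F)(t).
\end{equation*}
Also, $\nu((0,t])\sim(\beta t)^\xi/\Gamma(\xi+1)$. If $F(0+)>0$, then $L\ast F$
is of order $t^\sigma$, and the limit in the statement is infinite because
$\sigma<\xi$. If $F(0+)=0$, the Beta integral and the reflection formula give
\begin{equation*}
  (L\ast F)(t)\sim
  \frac{\Gamma(d)\Gamma(1-d)}{\Gamma(\sigma)\Gamma(1-\sigma)}\,
  \frac{(\beta t)^\xi}{\Gamma(\xi+1)}
  \sim\frac{\sin(\pi\sigma)}{\sin(\pi d)}\,\nu((0,t]).
\end{equation*}
Finally, $\sin(\pi\sigma)=\cos(\pi H)$ and $\sin(\pi d)=|\cos(\pi(H+\xi))|$. The
kernel constructed in Appendix~\ref{app:construct} has $F(0+)=0$, by Step~5
there, so it gives the finite value.
\end{proof}

\end{document}
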